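# Equilibration bounds for Monte Carlo assisted by an untrained autoregressive network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine-learning-assisted Monte Carlo alternates local updates with global moves proposed by a generative network, which is normally trained first. We prove that for a large class of Ising models training can be replaced by a formula. The couplings are the sum of a high-temperature background and an arbitrary part of squared Frobenius norm $K$, inverse temperature included. For fixed $K$ and polynomially bounded fields, an explicit autoregressive network combined with local sweeps equilibrates $N$ spins in polynomial time from every initial condition. Without background the network is a shallow MADE, and the relaxation time is $O(N^K\log^2N)$ plus a term linear in the largest local field. Under the randomized exponential time hypothesis, no algorithm improves this exponent by more than a constant factor at large $K$. We also give a model on which local moves alone, and every shallow MADE alone, have exponential worst-case mixing time, while their combination is polynomial. Finally, for the low-temperature Curie–Weiss model in a weak field, the shallow MADE of maximum likelihood has exponential worst-case mixing time even with local moves, whereas the untrained one is polynomial.

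## I. Introduction

### A. Setting and state of the art

Local Monte Carlo needs an exponential time to cross an extensive free-energy barrier. A generative network with a computable likelihood can bypass the barrier by proposing whole configurations, which are then filtered by a Metropolis test [1–3]. The difficulty is to obtain a good network. Likelihood training needs equilibrium data, whose cost can cancel the gain [4]. Annealing can supply such data, but it is obstructed by discontinuous transitions [3,5].

Del Bono, Ricci-Tersenghi and Zamponi [6] analyzed this scheme for a shallow MADE (masked autoencoder for distribution estimation) and the Curie–Weiss model. They found that training slows down at the critical point. From first passage times in one annealing step, they argued that the network is needed to change state and local moves are needed to relax within a state. This raises three questions. Does the scheme equilibrate systems whose states are numerous and not known in advance? Can local moves be indispensable for every choice of weights? Is the best-trained network the right one to use?

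Rigorous answers are scarce. Samsonov et al. [7] proved geometric ergodicity of local–global chains, assuming a drift condition and bounds on the importance weights. Gotovos et al. [8] combined mixtures of product measures with local moves and proved an exponential gain for the Curie–Weiss model.

The closest general result uses no network. Koehler, Lee and Risteski [9] sample in polynomial time when all but a bounded number of eigenvalues of the coupling matrix lie in an interval of length less than one, and the negative outliers are bounded. Their algorithm combines a spectral decomposition, a grid, stochastic optimization and simulated tempering. It covers couplings of bounded Frobenius norm. It does not cover systems containing a strongly coupled chain or a square lattice close to its critical point, because these have extensively many outliers.

### B. Summary of results and outline

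We split the couplings into a background $J^0$ and an arbitrary part $J$, and put $K=\sum_{i,j}J_{ij}^2$. Our network generates the spins in random order. When a fraction $t$ of them is known, it multiplies the field they exert through $J$ by $1/t$. Nothing is fitted. We prove the following.

- If $K$ is fixed, the fields are polynomially bounded, and the background is at high temperature in the sense of Sec. II A, this network together with local sweeps mixes in polynomial time (Theorem 1). There is no assumption on the signs of $J$ or on the phase transitions it produces. Allowed backgrounds include lattice ferromagnets at any $T>T_c$ and chains at any $T>0$.
- For $J^0=0$ the network is a shallow MADE, and the leading factor in the bound is $(4N/K)^K$. A single fixed MADE also mixes in polynomial time if the rows of $J$ have squared norm $O(1/N)$ (Theorem 2).
- For a frustrated triangle of Curie–Weiss magnets, both kinds of move are necessary, whatever the weights of the shallow MADE (Theorem 3).
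- For the low-temperature Curie–Weiss model in a weak field, exact likelihood training of a shallow MADE gives an exponential worst-case mixing time (Theorem 4).
- Under the randomized exponential time hypothesis, every sampler needs time $N^{\Omega(K)}$ in the worst case, for each large fixed $K$ (Theorem 5).

The main step is to show that the network is close in relative entropy to *every* distribution that local moves leave nearly invariant. Such locally stationary distributions were studied in Ref. [10]. Extrapolating a field from a random prefix is the idea behind the greedy Max-Cut algorithm of Mathieu and Schudy [11]. Biazzo [12] used the couplings as the first layer of an autoregressive network.

Section II defines the models and the algorithm. Section III proves the three estimates on which the upper bounds rest. Section IV contains the theorems, and Sec. V discusses their limits.

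## II. Background

### A. The models

We absorb the inverse temperature into the parameters and write

$$P(\sigma)\propto\exp\Big(\tfrac12\sigma^{\mathsf T}(J^0+J)\sigma+b\cdot\sigma\Big),\qquad \sigma\in\{\pm1\}^N .$$

Both matrices are symmetric with zero diagonal. We assume $0<K\le N$. The local field is $h_i(\sigma)=b_i+((J^0+J)\sigma)_i$, and $h_*=\max_{i,\sigma}|h_i(\sigma)|$.

The Curie–Weiss model has $K\le\beta^2$. More generally, any couplings with $|J_{ij}|\le\beta/N$ have $K\le\beta^2$. The condition $K=o(N)$ is the usual sufficient condition for naive mean-field theory to be exact [13].

Let $\lambda$ be the difference between the largest and smallest eigenvalues of $J^0$. Let $\chi$ be the supremum of the largest eigenvalue of the spin covariance matrix, over all Ising models with couplings $sJ^0$, $0\le s\le1$, and arbitrary fields. Put

$$A=e^{\lambda\chi}.$$

We say that the background is *at high temperature* if $A$ is bounded as $N$ grows. This holds in the following cases.

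1. If $J^0=0$, then $A=1$.
2. For a ferromagnet, truncated correlations in any field are nonnegative and at most the zero-field correlations [14]. With Griffiths' inequality, $\chi$ is therefore at most the zero-field susceptibility $\max_i\sum_j\langle\sigma_i\sigma_j\rangle$. This is bounded for nearest-neighbor models in boxes of $\mathbb Z^d$ at every $T>T_c$ [15]. After a gauge transformation, it is also bounded for open chains with bounded couplings of either sign.
3. If $\lambda<1$, then $\chi\le1/(1-\lambda)$ [16]. This includes typical Sherrington–Kirkpatrick couplings at $\beta<1/4$.

For a distribution $\nu$, we write $\nu_i=\nu(\sigma_i\mid\sigma_{-i})$ for the conditional law of one spin given all others, and $\nu^{(i)}$ for its marginal. We measure local equilibrium by

$$I(\nu)=\sum_i\mathbb E_\nu\log\frac{\nu_i}{P_i}\ \ge0 .$$

This quantity is small in a metastable state, even if the Gibbs weight of that state is tiny.

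### B. The algorithm

Let $(Q_\omega)$ be a family of positive distributions indexed by a random variable $\omega$. One iteration has two parts.

1. *Global move.* Draw a fresh $\omega$, propose $\sigma'\sim Q_\omega$, and accept it with probability $\min\{1,P(\sigma')Q_\omega(\sigma)/(P(\sigma)Q_\omega(\sigma'))\}$.
2. *Local sweep.* Repeat $N$ times: choose a uniform site $i$ and resample $\sigma_i$ from $P_i$.

For a single $Q$, this is the scheme of Ref. [6] with heat-bath local updates. Its kernel is $T=GL^N$, where $G$ is the global move and $L$ is one local update.

Define the relaxation time $\tau=1/(1-\|T\|^2)$, with the norm taken on mean-zero functions in $L^2(P)$. After $t$ iterations from $\sigma$, the total variation distance to $P$ is at most $P(\sigma)^{-1/2}e^{-t/(2\tau)}$. Since $-\log P(\sigma)\le2N(1+h_*)$, the worst-case mixing time satisfies

$$t_{\rm mix}(\varepsilon)\le\big\lceil2\tau\,[N(1+h_*)+\log(1/\varepsilon)]\big\rceil .\tag{1}$$

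We write $t_{\rm mix}=t_{\rm mix}(1/4)$.

Two facts will give lower bounds. First, a global move with proposal $Q$ leaves $\sigma$ with probability at most $Q(\sigma)/P(\sigma)$. Second, if $P(\Omega)\le1/2$, then $t_{\rm mix}\ge P(\Omega)/(4\Phi_\Omega)$, where $\Phi_\Omega$ is the stationary probability flow out of $\Omega$ in one iteration [17, Theorem 7.4].

### C. The network

A shallow MADE [6,18] generates spins in some order, with conditionals $e^{\sigma_i\hat h_i}/(2\cosh\hat h_i)$. We allow $\hat h_i$ to be any affine function of the earlier spins.

Our network $Q_u$ is indexed by independent uniform times $u_1,\dots,u_N\in[0,1]$. Spins are generated in order of increasing time. Put $\delta=K/N$ and $S_i=\{j:u_j<u_i\}$.

Given a set $S$, its spins $\sigma_S$ and a time $t$, let $\mu_{S,t}$ be the Ising model on the complement of $S$ with couplings $J^0$ and fields

$$b_k+\sum_{j\in S}\Big(J^0_{kj}+\frac{J_{kj}}{t}\Big)\sigma_j,\qquad k\notin S .$$

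If $u_i<\delta$, the spin $\sigma_i$ is a fair coin. Otherwise it is drawn from the marginal of $\mu_{S_i,u_i}$ at $i$.

For $J^0=0$ this is the shallow MADE

$$\hat h_i=\mathbf 1\{u_i\ge\delta\}\Big(b_i+\frac1{u_i}\sum_{j:\,u_j<u_i}J_{ij}\sigma_j\Big).\tag{2}$$

In the Curie–Weiss case, its $\ell$-th row has a shared weight close to $\beta/\ell$ for large $\ell$. It therefore belongs to the family studied in Ref. [6].

## III. Methods

### A. Entropy inequalities for the background

The first lemma is known in substance. The upper bound follows the localization argument of Chen and Eldan [19], and the lower bound is entropic independence [20]. We include the proof to fix the constants.

**Lemma 1.** *Let $\mu$ be an Ising model on a subset of the sites, with couplings $J^0$ and any fields. For every distribution $\rho$ on these spins,*

$$\frac1A\sum_i\mathrm{KL}(\rho^{(i)}\|\mu^{(i)})\le\mathrm{KL}(\rho\|\mu)\le A\sum_i\mathbb E_\rho\log\frac{\rho_i}{\mu_i}.$$

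*Proof.* Restricting to a subset does not increase $\lambda$. It does not increase $\chi$ either, because fixing spins is a limit of large fields. Choose a symmetric matrix $C$ such that $C^2$ is $J^0$ plus a multiple of the identity and $\|C\|^2\le\lambda$.

Observe $Y_s=sC\sigma+B_s$ for $0\le s\le1$, where $B$ is a standard Brownian motion. Let $\rho_{[s]}$ and $\mu_{[s]}$ be the posteriors at time $s$ for the two priors. Then $\mu_{[s]}$ is an Ising model with couplings $(1-s)J^0$. Put $g(s)=\mathbb E\,\mathrm{KL}(\rho_{[s]}\|\mu_{[s]})$, with $Y$ generated from $\rho$.

Write $m(\cdot)$ for the mean vector. The chain rule and Girsanov's formula give

$$g(0)-g(s)=\frac12\int_0^s\mathbb E\,\big|C\big(m(\rho_{[s']})-m(\mu_{[s']})\big)\big|^2\,ds' .$$

Every exponential tilt of $\mu_{[s]}$ has covariance at most $\chi$. By Legendre duality, $|m(\rho_{[s]})-m(\mu_{[s]})|^2\le2\chi\,\mathrm{KL}(\rho_{[s]}\|\mu_{[s]})$. Hence $-g'\le\lambda\chi g$, and $g(0)\le Ag(1)$.

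The measure $\mu_{[1]}$ is a product. The Shannon entropy inequality

$$H(\sigma)\ge\sum_iH(\sigma_i\mid\sigma_{-i})\tag{3}$$

therefore bounds $g(1)$ by the sum over $i$ of the relative entropies of $\sigma_i$ given $(\sigma_{-i},Y)$. By the chain rule for $(\sigma_i,Y)$ given $\sigma_{-i}$, the $i$-th term is at most $\mathbb E_\rho\log(\rho_i/\mu_i)$. This proves the upper bound.

Now expand the upper bound to second order, for $\rho/\mu$ a small linear perturbation of $1$. This gives $\mathrm{Cov}\preceq A\,\mathrm{diag}(1-m_i^2)$ for $\mu$ and for each of its tilts.

Let $\Psi(m)$ be the minimum of $\mathrm{KL}(\rho\|\mu)$ over distributions of mean $m$. Its Hessian is the inverse covariance of the tilt with mean $m$, so it is at least $A^{-1}\mathrm{diag}(1/(1-m_i^2))$. This last matrix is the Hessian of $A^{-1}\sum_i\mathrm{KL}(\rho^{(i)}\|\mu^{(i)})$ as a function of $m$. Both functions vanish with their gradients at $m(\mu)$, and the lower bound follows. ∎

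### B. The network covers every metastable state

**Lemma 2.** *For every distribution $\nu$,*

$$\mathbb E_u\,\mathrm{KL}(\nu\|Q_u)\le\frac{A^2K}2\log\frac{4N}K+A^2I(\nu).$$

*Proof.* Expand the relative entropy by the chain rule in the order of generation. A site with $u_i<\delta$ contributes at most $\log2$, and there are $K$ such sites on average. Any other site contributes $k_i(S_i,u_i)$, where

$$k_i(S,t)=\mathbb E_\nu\,\mathrm{KL}\big(\nu(\sigma_i\mid\sigma_S)\,\big\|\,\mu_{S,t}^{(i)}\big).$$

Apply both inequalities of Lemma 1 to $\rho=\nu(\cdot\mid\sigma_S)$ and average over $\sigma_S$. This gives

$$\sum_{i\notin S}k_i(S,t)\le A^2\sum_{i\notin S}\mathbb E_\nu\Big[\log\frac{\nu_i}{P_i}+\log\frac{P_i}{(\mu_{S,t})_i}\Big].\tag{4}$$

The local field of $\mu_{S,t}$ at $i$ is $h_i(\sigma)+\Delta_i$, with

$$\Delta_i=\sum_jJ_{ij}\sigma_j\Big(\frac{\mathbf 1\{j\in S\}}t-1\Big).$$

Since $(\log\cosh)''\le1$,

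$$\log\frac{P_i}{(\mu_{S,t})_i}\le-(\sigma_i-\tanh h_i)\Delta_i+\tfrac12\Delta_i^2 .\tag{5}$$

Let $S$ contain each site independently with probability $t$. Average (4) over $S$ and divide by $1-t$. The $i$-th term on either side becomes an expectation conditional on $i\notin S$. This conditional law is exactly the law of $S_i$ given $u_i=t$.

Under this law, and for each fixed $\sigma$, the variable $\Delta_i$ has mean zero and variance $\frac{1-t}t\sum_jJ_{ij}^2$. The linear term of (5) drops out, leaving

$$\sum_i\mathbb E\,[\,k_i(S_i,t)\mid u_i=t\,]\le A^2\Big(I(\nu)+\frac K{2t}\Big).$$

Integrate over $t\in[\delta,1]$, add $K\log2$, and use $A\ge1$. ∎

### C. From covering to relaxation

The next criterion applies to any architecture. Its proof follows the pattern by which a Lyapunov condition yields a Poincaré inequality [21].

**Lemma 3.** *Suppose that $\mathbb E_\omega\mathrm{KL}(\nu\|Q_\omega)\le D+aI(\nu)$ for every $\nu$, with $a,D\ge0$. Then*

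$$\tau\le1+a(1+h_*)+(D+2)^2e^{2D+4}.$$

*Proof.* Put $V(\sigma)=\mathbb E_\omega\log_+(P(\sigma)/Q_\omega(\sigma))$. For any $Q$ and $\nu$,

$$\log_+\frac PQ\le\log\frac\nu Q+\log_+\frac Q\nu+\log_+\frac P\nu$$

on the support of $\nu$. Since $\log_+x\le x/e$, it follows that

$$\mathbb E_\nu V\le D+1+aI(\nu).\tag{6}$$

*Local moves.* Let $\mathcal E(g)=\sum_i\mathbb E_P\mathrm{Var}_{P_i}(g)=N\langle g,(1-L)g\rangle$. For one spin in a field $h$, the two-point logarithmic Sobolev inequality [22] reads $\mathrm{Ent}(g^2)\le(2h/\tanh h)\mathrm{Var}(g)$. The constant is at most $2(1+|h|)$. Thus $\nu=g^2P/\|g\|^2$ satisfies

$$I(\nu)\le2(1+h_*)\,\mathcal E(g)/\|g\|^2 .$$

Let $\Gamma=\{V\le D+2\}$. Inserting $V\ge(D+2)(1-\mathbf 1_\Gamma)$ in (6) gives

$$\|g\|^2\le2a(1+h_*)\,\mathcal E(g)+(D+2)\,\mathbb E_P[\mathbf 1_\Gamma g^2].\tag{7}$$

The choice $g=1$ shows that $P(\Gamma)\ge1/(D+2)$.

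*Global moves.* Put $w=Q_\omega/P$. For $\sigma\ne\sigma'$, Jensen's inequality gives

$$G(\sigma,\sigma')=P(\sigma')\,\mathbb E_\omega\min\{w(\sigma),w(\sigma')\}\ge P(\sigma')\,e^{-V(\sigma)-V(\sigma')}.$$

Given $f$, take $g=f-\mathbb E_P[f\mid\Gamma]$. Keeping only pairs in $\Gamma$, we obtain

$$\langle f,(1-G)f\rangle\ge e^{-2D-4}P(\Gamma)\,\mathbb E_P[\mathbf 1_\Gamma g^2].$$

Together with (7), and with $R=a(1+h_*)+(D+2)^2e^{2D+4}$, this yields

$$\mathrm{Var}_Pf\le R\,\big[\,2\mathcal E(f)+\langle f,(1-G)f\rangle\,\big].\tag{8}$$

*Composition.* The operator $L$ is an average of orthogonal projections, so it is positive semidefinite. So is $G$, because $\min(w,w')$ is a positive semidefinite kernel and rejections add a nonnegative diagonal.

Let $f$ have mean zero and put $g=L^Nf$. For $x\in[0,1]$ we have $1-x^{2N}\ge2N(1-x)x^{2N}$, so $\|f\|^2-\|g\|^2\ge2\mathcal E(g)$. Also $\|g\|^2-\|Gg\|^2\ge\langle g,(1-G)g\rangle$. Adding these and applying (8) to $g$,

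$$\|f\|^2-\|Tf\|^2\ge\|g\|^2/R\ge\|Tf\|^2/R .$$

Hence $\tau\le1+R$. ∎

## IV. Results

### A. Untrained network

**Theorem 1.** *Let $0<K\le N$, and use the network $Q_u$ with fresh times at each iteration. For every $J^0$, $J$ and $b$,*

$$\tau\le1+A^2(1+h_*)+e^4\Big(2+\frac{A^2K}2\log\frac{4N}K\Big)^2\Big(\frac{4N}K\Big)^{A^2K}.$$

*Proof.* Apply Lemma 3 with the constants of Lemma 2. ∎

By (1), the mixing time is polynomial when $A$ and $K$ are bounded and $h_*$ is polynomial. It is $e^{o(N)}$ throughout the regime $K=o(N)$, under the same conditions on $A$ and $h_*$. No annealing path is used, so first-order transitions cause no difficulty.

For $J^0=0$, an iteration costs $O(N^2)$ arithmetic operations. Taking $\nu=P$ in Lemma 2 also shows that some shallow MADE satisfies $\mathrm{KL}(P\|Q)\le\frac K2\log\frac{4N}K$, for any fields. For a chain background, the conditionals of $Q_u$ are given exactly by transfer matrices.

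For a general high-temperature background, the conditionals can be estimated in polynomial time without biasing the chain. By Lemma 1, each heat-bath update of $\mu_{S,t}$ contracts relative entropy by a factor $1-1/(AN)$. Thus $O(N^2\log N)$ independent runs of polynomial length give an estimate $\hat q$ of a conditional $q$, with error at most $1/N$ except with probability $N^{-3}$.

Use $\tilde q=(\hat q+1/N)/(1+2/N)$ in place of $q$, and include the random seeds of these runs in $\omega$. For fixed $\omega$, this defines an autoregressive law whose likelihood is exactly computable. For fixed $\sigma$, each site has $\mathbb E\log(q/\tilde q)\le2/N+N^{-3}\log(N+2)$. Lemma 3 therefore applies with $D$ increased by at most $3$, which changes the bound by a constant factor.

### B. A single shallow MADE

Without background, the order need not be redrawn.

**Theorem 2.** *Let $J^0=0$, $0<K\le N$, and $\kappa=N\max_i\sum_jJ_{ij}^2$. Draw $u$ once and use the network (2) at every iteration. With probability at least $9/10$,*

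$$\tau\le CN^2(1+h_*)\,(4N/K)^{C(1+\kappa)K},$$

*where $C$ is an absolute constant.*

*Proof.* Let $n_0$ be the number of sites with $u_i<\delta$. Define

$$\xi_{ij}=\frac{\mathbf 1\{u_j<u_i\}}{u_i}-1,\qquad \Xi_{ij}=\mathbf 1\{u_i\ge\delta\}J_{ij}\xi_{ij},\qquad r=\sigma-\tanh h(\sigma).$$

Put $F=\sum_{i,j}\Xi_{ij}^2$ and $Z=\max_\sigma|\Xi\tanh h(\sigma)|^2$. By (3), (5) and $\frac12|\Xi\sigma|^2\le Z+|\Xi r|^2$, every $\nu$ satisfies

$$\mathrm{KL}(\nu\|Q_u)\le I(\nu)+n_0+Z-\mathbb E_\nu[r\cdot\Xi\sigma]+\mathbb E_\nu|\Xi r|^2 .\tag{9}$$

We bound the last two terms by adapting an argument of Chatterjee [23]. Let $\eta=\sqrt{2I(\nu)}$. If $g$ does not depend on $\sigma_j$, Pinsker's inequality gives $|\mathbb E_\nu r_jg|\le\eta\|g\|_\infty$. Since $\Xi_{ii}=0$, it follows that $|\mathbb E_\nu r\cdot\Xi\sigma|\le\eta N\sqrt F$.

For $j\ne k$, deleting the term $J_{kj}\sigma_j$ from $h_k$ changes $r_k$ by at most $|J_{jk}|$. Hence $|\mathbb E_\nu r_jr_k|\le2\eta+2|J_{jk}|$. The matrix $\mathbb E_\nu rr^{\mathsf T}$ therefore has norm at most $4+2\sqrt K+2N\eta$, and $\mathbb E_\nu|\Xi r|^2$ is at most $F$ times this.

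The terms containing $\eta$ add up to $\eta X$ with $X=N(2F+\sqrt F)$, and $\eta X\le1+X^2I(\nu)$. So (9) gives the hypothesis of Lemma 3 with

$$D=1+n_0+Z+(4+2\sqrt K)F,\qquad a=1+N^2D^2 .$$

It remains to average over $u$. We have $\mathbb En_0=K$ and $\mathbb EF\le K\log(N/K)$.

To bound $Z$, condition on $u_i=t\ge\delta$ and put $\kappa_i=\sum_jJ_{ij}^2$. The variables $\xi_{ij}$, $j\ne i$, are independent and centered, with variance at most $1/t$. Write $\tanh h_j=\tanh b_j+\psi_j((J\sigma)_j)$, where $\psi_j$ is 1-Lipschitz and $\psi_j(0)=0$. The sum $\sum_jJ_{ij}\xi_{ij}\tanh b_j$ has second moment at most $\kappa_i/t$.

For the rest, introduce independent random signs $\epsilon_j$. Symmetrization costs a factor $4$. The contraction principle [24, Theorem 4.12] removes the functions $\psi_j$ at the cost of another factor $4$. Thus

$$\begin{aligned}\mathbb E\max_\sigma\Big|\sum_jJ_{ij}\xi_{ij}\psi_j((J\sigma)_j)\Big|^2&\le16\,\mathbb E\max_\sigma\Big|\sum_j\epsilon_jJ_{ij}\xi_{ij}(J\sigma)_j\Big|^2\\&\le\frac{16N}t\sum_jJ_{ij}^2\kappa_j\le\frac{16\kappa\kappa_i}t .\end{aligned}$$

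The second step uses $|v\cdot\sigma|^2\le N|v|^2$. Integrating over $t$ and summing over $i$ gives $\mathbb EZ\le(2+32\kappa)K\log(N/K)$.

Since $K\le\kappa$, Markov's inequality gives $D\le1+C(1+\kappa)K\log(4N/K)$ with probability at least $9/10$. Lemma 3 completes the proof. ∎

### C. Both kinds of move are necessary

Take three blocks of $n$ spins, with $b=0$ and $J^0=0$. Let $J_{ij}=5/n$ for distinct spins in the same block and $J_{ij}=-5/n$ between blocks.

**Theorem 3.** *For this model there is $c>0$ such that, for all large $n$:*

1. *Local sweeps alone have $t_{\rm mix}\ge e^{cn}$.*
2. *Global moves alone have $t_{\rm mix}\ge e^{cn}$ for every fixed shallow MADE, whatever its order, weights and biases.*
3. *Some fixed shallow MADE combined with local sweeps has $t_{\rm mix}\le n^{O(1)}$.*

*Proof.* Part 3 follows from Theorem 2 and (1), since $\kappa\le225$ and $h_*\le15$.

Let $m=(m_1,m_2,m_3)$ be the block magnetizations, $\bar m=m_1+m_2+m_3$, and $s(m_a)\in[0,\log2]$ the entropy of a spin with mean $m_a$. The probability of $m$ is $e^{n(\phi(m)-\phi_*)+O(\log n)}$, where

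$$\phi(m)=5\big(|m|^2-\tfrac12\bar m^2\big)+\sum_as(m_a),\qquad\phi_*=\max\phi .$$

The first term is convex in each coordinate. Its maximum is therefore attained at a vertex and equals $25/2$. Thus $25/2\le\phi_*\le25/2+3\log2$.

On the plane $\bar m=0$ we have $|m|^2\le2$, so $\phi\le10+3\log2<25/2$. The bottleneck bound applied to $\{\bar m>0\}$ proves part 1.

For part 2, fix a maximizer $m^*$. We have just seen that $\bar m^*\ne0$. The maximizer is interior because $s'$ diverges at $\pm1$. Hence $\operatorname{artanh}m_a^*=5(2m_a^*-\bar m^*)$, and

$$\sum_a\operatorname{artanh}m_a^*=-5\bar m^* .\tag{10}$$

Every configuration has $P(\sigma)\le1/2$. By the holding-time bound of Sec. II B, it suffices to show that $\max P/Q$ is exponentially large, uniformly over shallow MADEs. Suppose instead that $\max P/Q\le e^{o(n)}$ along a sequence of networks.

Let $m$ be any cyclic shift of $\pm m^*$, and let $R_m$ be the product measure with these block means. We also regard $m$ as a vector in $\mathbb R^N$. Since $\mathrm{KL}(R_m\|P)=O(\log n)$, we have $\mathrm{KL}(R_m\|Q)=o(n)$.

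Let $d(x,y)$ be the relative entropy from a spin of mean $x$ to a spin in field $y$. It is convex in $y$, and $\hat h_i$ is affine. Jensen's inequality gives

$$\sum_id(m_i,\hat h_i(m))\le\mathrm{KL}(R_m\|Q)=o(n).$$

For fixed $x\in(-1,1)$, $d(x,y)$ is at least a positive constant times $\min(z^2,|z|)$, where $z=y-\operatorname{artanh}x$. Consequently

$$\sum_i|\hat h_i(m)-\operatorname{artanh}m_i|=o(n).\tag{11}$$

The three cyclic shifts $m^1,m^2,m^3$ of $m^*$ add up to $\bar m^*\mathbf 1$, where $\mathbf 1$ is the all-plus configuration. Therefore

$$\hat h_i(\mathbf 1)=\frac{\hat h_i(m^1)+\hat h_i(-m^1)}2+\frac1{2\bar m^*}\sum_{l=1}^3\big[\hat h_i(m^l)-\hat h_i(-m^l)\big].$$

By (10) and (11), $\sum_i\hat h_i(\mathbf 1)=-15n+o(n)$. It follows that

$$\log Q(\mathbf 1)\le2\sum_i\hat h_i(\mathbf 1)=-30n+o(n).$$

On the other hand,

$$\log P(\mathbf 1)=-n(15/2+\phi_*)+o(n)\ge-(20+3\log2)n+o(n).$$

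This contradicts $\max P/Q\le e^{o(n)}$. ∎

Fitting the equilibrium states thus forces the network to underweight a configuration of high energy. Global moves cannot leave that configuration, but local moves leave it at once.

### D. Perfectly trained MADE

**Theorem 4.** *For each $\beta>1$ there are $b_0,c>0$ with the following property. Consider the Curie–Weiss model $J_{ij}=\beta/N$, $J^0=0$, in a fixed uniform field $b\in(0,b_0)$. Let $Q$ minimize $\mathrm{KL}(P\|Q)$ among shallow MADEs. Then the chain combining $Q$ with local sweeps has $t_{\rm mix}\ge e^{cN}$ for all large $N$.*

For the same model, Theorem 1 gives $\tau=O(N^{\beta^2}\log^2N)$, and Theorem 2 gives a polynomial bound for a single untrained network.

*Proof.* By the Hubbard–Stratonovich transformation, the spins are independent with mean $\tanh Y$ given a variable $Y$. The density of $Y$ is proportional to $\exp\{N[\log\cosh y-(y-b)^2/(2\beta)]\}$.

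For $b\in(0,1]$, the exponent has a unique global maximum $y_b$, and it is nondegenerate. As $b\downarrow0$, $y_b$ decreases to the nondegenerate zero-field maximum $y_0>0$. Put $m_b=\tanh y_b$. By Laplace's method, $\sqrt N(\tanh Y-\mathbb E\tanh Y)$ converges, together with its variance, to a Gaussian of variance $v_b$. Both $v_b$ and $1/(1-m_b^2)$ are bounded on $(0,1]$.

*The trained weights.* The loss for the $(t+1)$-st spin is strictly convex and coercive. Its minimizer is unique, hence symmetric in the earlier spins. We can therefore write $\hat h_{t+1}=\alpha+wX$, where $X=t^{-1/2}\sum_{j\le t}(\sigma_j-\mathbb E\sigma_j)$. With $U=\tanh(\alpha+wX)$, the stationarity conditions are

$$\mathbb EU=\mathbb E\tanh Y,\qquad\mathbb E[XU]=\sqrt t\,\mathrm{Var}(\tanh Y).\tag{12}$$

Fix $\theta\in(0,1/4)$ and consider any sequence $t\in[\theta N,2\theta N]$ for which $t/N$ converges. Then $X$ tends in law to a Gaussian of variance at least $1-m_b^2$.

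Let $(X',U')$ be an independent copy of $(X,U)$. The variable $(X-X')(U-U')$ has constant sign, and its mean $2\mathbb E[XU]$ tends to zero. The limit law of $X-X'$ has no atom, so $U-U'\to0$ in probability. By (12), $U\to m_b$ in probability. Hence $\alpha+wX\to y_b$ in probability, which forces $w\to0$ and $\alpha\to y_b$.

By (12), $w>0$. Fatou's lemma applied to $(X-X')(U-U')/w$ gives $\liminf\mathbb E[XU]/w\ge(1-m_b^2)^2$. Thus

$$\limsup w\sqrt t\le\frac{2\theta v_b}{(1-m_b^2)^2}.$$

Since $|X|\le2\sqrt t$, we can choose $\theta$, depending only on $\beta$, such that for large $N$ the field $\hat h_{t+1}$ is positive on *every* input, for all $t\in[\theta N,2\theta N]$.

*The bottleneck.* Let $W$ be the event that the spins in this window have average at most $-\frac12\tanh y_0$. Put $M=\sum_i\sigma_i$ and $\Omega=\{M<0\}$. Azuma's inequality gives $Q(W)\le e^{-c_1N}$.

Under the zero-field measure $P_0$, the variable $Y$ concentrates exponentially near $\pm y_0$. Hoeffding's inequality then gives

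$$P_0(\Omega\setminus W)+P_0(|M|\le2)\le e^{-c_1N},\qquad P_0(\Omega)\ge1/3 .$$

The constant $c_1>0$ can be chosen to depend only on $\beta$. Moreover, $e^{-2bN}\le P/P_0\le e^{2bN}$ and $P(\Omega)\le1/2$.

The flow out of $\Omega$ in a global move is at most $\sum_{\sigma\in\Omega}\min(P(\sigma),Q(\sigma))\le P(\Omega\setminus W)+Q(W)$. In a sweep it is at most $NP(|M|\le2)$. Hence

$$\Phi_\Omega/P(\Omega)\le3(N+2)e^{(4b-c_1)N}.$$

Taking $b_0=c_1/8$ proves the claim. ∎

This is a statement about the worst initial condition. The trained network ignores the metastable state, so detailed balance prevents it from moving the system out of that state.

### E. Comparison with arbitrary algorithms

The randomized exponential time hypothesis (rETH) asserts that, for some $\gamma>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{\gamma v})$.

**Theorem 5.** *Assume rETH. There are $c,K_0>0$ such that, for each fixed $K_*\ge K_0$, no randomized algorithm running in time $O(N^{cK_*})$ samples within total variation $1/4$ from all models with $J^0=0$, $K\le K_*$ and $h_*\le N$.*

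Theorem 1 samples this class with $N^{K_*+O(1)}$ arithmetic operations.

The reduction stores many bits in the magnetization of a critical Curie–Weiss block, whose free energy is almost flat. Near-critical blocks serve as two-state gadgets in Ref. [25]. Sums of piecewise linear functions encode parameterized problems in Ref. [26].

*Proof.* Put $k=\lfloor K_*\rfloor-1\ge3$. Take a formula with at most $8v^3$ clauses, with $v$ a large multiple of $k$. Divide its variables into $k$ equal groups. Encode an assignment of group $a$ by an integer $x_a\in\{0,\dots,n-1\}$, where $n=2^{v/k}$.

*Constraints.* Each constraint consists of a linear form $y(x)$ and a nonempty set of integers $E\subset[0,n^3)$.

- For each group $a$, take $y=x_a$ and $E=\{0,\dots,n-1\}$.
- For each clause, choose three distinct groups $a,a',a''$ containing its variables. Take $y=x_a+nx_{a'}+n^2x_{a''}$, and let $E$ consist of the values of $y$ on assignments satisfying the clause.

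For large $v$ there are at most $n/2$ constraints. For $x\in\mathbb R^k$, let $\Pi(x)$ be the sum of $\mathrm{dist}(y(x),E)^2$ over all of them.

A satisfying assignment has $\Pi=0$. Conversely, suppose $\Pi(x)<n^{-6}$. Rounding $x$ changes each $y$ by at most $3/n$, so each rounded value is an integer at distance less than $1$ from its set $E$. The rounded point therefore satisfies the formula.

If $E=\{e_0<\dots<e_q\}$, comparison of slopes shows that

$$-\mathrm{dist}(y,E)^2=-y^2+(e_0+e_q)y+\sum_{l=1}^q(e_l-e_{l-1})\Big|y-\frac{e_l+e_{l-1}}2\Big|+\text{const}.\tag{13}$$

*The Ising model.* Take $k$ blocks of $B=n^{80}$ spins, with total magnetizations $M_a$, and set $x_a=M_a/n^{59}$. In (13), replace each absolute value $|\cdot|$ by $z\,(\cdot)$, where $z$ is a new spin. There are at most $n^4$ new spins.

Define the log-weight to be $\sum_aM_a^2/(2B)$ plus $n^{11}$ times the sum of these modified expressions. This is an Ising model with $N\le(k+1)n^{80}$ and coefficients of $O(\log N)$ bits. Its couplings have three parts.

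- The Curie–Weiss terms have Frobenius norm at most $\sqrt k$.
- The terms $-y^2$ give entries at most $n^{-102}$ in absolute value, hence norm at most $kn^{-22}$.
- The new spins give at most $2kn^{84}$ entries, each at most $n^{-43}$ in absolute value, hence norm at most $\sqrt{2k}/n$.

Thus $K\le k+o(1)\le K_*$. The local fields are $O(kn^{37})$, so $h_*\le N$.

*Reading a sample.* Sum over the new spins, using $e^{|t|}\le2\cosh t\le2e^{|t|}$. Up to a common constant, the weight of $(M_1,\dots,M_k)$ lies between $1$ and $2^{n^4}$ times

$$e^{-n^{11}\Pi(x)}\prod_a\Big[2^{-B}\binom B{(B+M_a)/2}e^{M_a^2/(2B)}\Big].$$

The standard entropy bounds for binomial coefficients show that each bracket is at most $1$ and at least $e^{-M_a^4/B^3}/(B+1)$.

A satisfying assignment has $|M_a|\le n^{60}$, so its weight is at least $(e(B+1))^{-k}$. All points with $\Pi\ge n^{-6}$ together have weight at most $(B+1)^k2^{n^4}e^{-n^5}$, which is negligible in comparison.

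If the formula is satisfiable, rounding one approximate sample therefore finds a solution with probability at least $3/4-o(1)$. Since $K_*\le2k$, the total time is

$$O(N^{cK_*}+N^3)=O\big(2^{160cv}+2^{240v/k}\big).$$

This contradicts rETH for $c=\gamma/160$ and $k\ge240/\gamma$. ∎

## V. Conclusions

The division of labor proposed in Ref. [6] holds rigorously for Ising models made of a high-temperature background and a part of bounded Frobenius norm. For fast mixing it is enough that the network cover the locally stationary distributions, and an explicit network does so without knowing where they are. Local moves take care of all other configurations, and Theorem 3 shows that no choice of shallow weights can always replace them. Theorem 4 shows that likelihood training can miss the states that control the relaxation time. Lemma 3 suggests a different objective: the worst relative entropy over metastable states.

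The results have limits. The exponent $A^2K$ can be large, and we do not claim that the untrained network is competitive at practical sizes. The low-temperature Sherrington–Kirkpatrick model, for which $K$ is extensive, is not covered. The fixed-order bound is proved only without background. It remains open whether training started from the weights (2) can lower the exponent on typical instances while preserving the covering property.
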